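# Statistical and Computational Limits of Rank Testing for Sparse Matrix-Valued Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of the hypothesis that the mean of $n\ge 8$ independent $q\times p$ data matrices has rank at most $K$. The mean is supported on an unknown $k\times l$ submatrix, and $K\le\min(k,l)/2$. The noise is sub-Gaussian, with an unknown Kronecker structure and a known bound on its level. No eigengap or signal strength is assumed under the null. We determine the minimax separation in Frobenius distance up to logarithmic factors for all $q,p,k,l$, and up to constants when $q=p$ and $k=l\le p^{1-\epsilon}$. We also construct a polynomial-time test. Under the bipartite planted clique conjecture, no polynomial-time test improves its separation by a power of $pq$. When $q=p$ and $k=l$, the ordinary planted clique conjecture suffices. In that case, up to subpolynomial factors, the normalized squared separation is $\min\{k^{3/2},p\}+Kk$ for arbitrary tests and $\min\{k^2,k\sqrt p,(K+1)p\}+Kk$ for polynomial-time tests.

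## 1 Introduction

Images and many other measurements are recorded as matrices with far more entries than there are replicates. The rank of their mean describes how complex the underlying signal is. Often the signal occupies only a few rows and columns, as when an object appears in a small part of a surveillance frame.

Testing whether a high-dimensional mean vanishes is well understood. Bai and Saranadasa (1996) and Chen and Qin (2010) treated dense alternatives, and Carpentier and Nickl (2015) treated low-rank ones. For a submatrix of elevated entries, Butucea and Ingster (2013) found the detection boundary, Knight and Chhor (2026) obtained non-asymptotic rates for all shapes, and Ma and Wu (2015) derived a computational barrier from planted clique. In all of these problems the null mean is a single point.

A rank hypothesis is composite. The tests of Cragg and Donald (1997), Robin and Smith (2000) and Chen and Fang (2019) handle it in fixed dimension. Cui, Li, Li and Xue (2024) proposed a high-dimensional test for a mean supported on an unknown submatrix. Their statistic plugs in a sparse singular value decomposition, whose analysis requires strong leading singular values. For white noise, it has power at squared distance $\sqrt{pq}/n$ from the null, whatever the sparsity. Their work leaves open how much sparsity can help, what a weak signal or a growing rank costs, and how much of the gain is available to a feasible test.

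We answer these questions for $K\le\min(k,l)/2$, assuming sub-Gaussian noise with a known bound on its level.

1. Theorem 1 gives the minimax separation for all shapes, up to logarithms. It can be polynomially larger than both the cost of detecting a sparse mean and the cost of testing rank on a known support.
2. Theorem 2 gives the separation up to constants for square matrices with polynomially sparse square support. It has up to four regimes in $K$.
3. Theorem 3 gives the polynomial-time separation for all shapes, up to subpolynomial factors and conditionally on planted clique conjectures. In the square case, the computational gap for $K=0$ closes at $k=p^{2/3}$. For polynomially growing $K$ it can persist at every $k=p^{\kappa}$ with $\kappa<1$.

We know of no earlier minimax or computational lower bound for this problem that captures the dependence on $K$. The closest statistical results concern the sparsity of a vector (Carpentier and Verzelen, 2019), spectral functionals of an unstructured matrix (Thépaut and Verzelen, 2024) and estimation of a sparse low-rank matrix (Yang, Ma and Buja, 2016). Rush et al. (2022) and Skeja et al. (2026) showed that low-degree polynomials fail to count planted communities, a related problem with two structured hypotheses. Our computational bound is a reduction, so it applies to all polynomial-time tests.

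Several tools come from earlier work.

- Moment-matching priors and their dual polynomials go back to Lepski, Nemirovski and Spokoiny (1999). Wu and Yang (2019) used them for support size, and Wang (2026) for the rank of a quantum state.
- Lemma 2 combines asymmetrization (Chen, Cheng and Fan, 2021; Bao et al., 2025) with the orthogonality of minors used by Bordenave, Chafaï and García-Zelada (2022).
- Lemma 6 adapts the idea of Nagda and Raghavendra (2025) of damping the high-degree part of a distinguisher by a noise operator and then amplifying its advantage. See also Hirahara and Shimizu (2024).

The main new step is a comparison of two many-spike priors that share a hidden support. We change one spike at a time, treat the others as side information about the support, and bound the overlap of two posterior draws of that support.

Section 2 sets up the problem. Section 3 presents the tests and the theorems, and Section 4 concludes. All proofs are in the appendix.

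## 2 Preliminaries

### 2.1 Background

As in Cui et al. (2024), we observe $q\times p$ matrices
$$\mathcal X_i=\Pi+A\mathcal Z_iB,\qquad i=1,\dots,n,$$
where $\Pi$, $A$ and $B$ are unknown. Let $\mathcal S(k,l)$ be the set of matrices with at most $k$ nonzero rows and $l$ nonzero columns. Let $d_K^2(\Pi)=\sum_{j>K}\sigma_j^2(\Pi)$ be the squared Frobenius distance from $\Pi$ to the matrices of rank at most $K$. We make the following assumptions.

**A1.** $n\ge8$. All entries $z$ of $\mathcal Z_1,\dots,\mathcal Z_n$ are independent and satisfy $\mathbb Ee^{tz}\le e^{t^2/2}$ for all real $t$.

**A2.** $\|A\|\,\|B\|\le\sigma_0$, where $\sigma_0$ is known.

**A3.** $1\le l\le k\le q$, $\ l\le p$ and $0\le K\le l/2$.

*Remark.* Any other sub-Gaussian constant can be absorbed into $\sigma_0$. The ordering $l\le k$ is arranged by transposing the data.

For $\tau>0$ we test
$$H_0:\ \Pi\in\mathcal S(k,l),\ \operatorname{rank}\Pi\le K\qquad\text{versus}\qquad H_1:\ \Pi\in\mathcal S(k,l),\ \ n\,d_K^2(\Pi)/\sigma_0^2\ge\tau .$$
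The *risk* of a test is its largest type I error plus its largest type II error. Both maxima range over $\Pi$, $A$, $B$ and the noise laws. Tests may depend on $k$ and $l$. Fix $\gamma\in(0,1)$, and let $\tau^*$ be the infimum of those $\tau$ for which some test has risk at most $\gamma$. On this scale, the white-noise separation of Cui et al. (2024) is $\sqrt{pq}$.

### 2.2 Notations

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The coordinate projection onto an index set $I$ is $P_I$. We put $(x)_m=x(x+1)\cdots(x+m-1)$ and
$$h=\log(epq).$$
The constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $\gamma$ and, where they occur, on the fixed numbers $\epsilon$ and $\delta$.

## 3 Methodology

Section 3.1 describes a family of tests. Sections 3.2 and 3.3 give the minimax separation, and Section 3.4 treats polynomial-time tests.

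### 3.1 A Localized Discrepancy Test

Form eight disjoint groups of $n_0=\lfloor n/8\rfloor$ observations, and multiply each group mean by $\sqrt{n_0}/\sigma_0$. This gives eight independent matrices with mean $M=\sqrt{n_0}\,\Pi/\sigma_0$, which we arrange in four pairs. In each step, $(Y,Y')$ denotes a pair not used before.

**Step 1 (window).** Using at most two pairs, select $a\ge k$ rows and $b\ge l$ columns. Restrict all later matrices to this window.

**Step 2 (fit).** Choose $k'\in[k,a]$ and $l'\in[l,b]$. Let $\hat Q$ maximize $\langle Y,QY'\rangle$ over the orthogonal projections
$$Q(X)=P_IXVV^\top,\tag{3.1}$$
where $|I|=k'$ and $V$ has $K$ orthonormal columns and at most $l'$ nonzero rows. If $K=0$, put $\hat Q=0$.

**Step 3 (test).** Reject for large values of $\hat T=\langle Y-\hat QY,\ Y'-\hat QY'\rangle$.

Products of independent copies remove the bias caused by $A$ and $B$, as in Chen and Qin (2010). The analysis controls only the energy missed in Steps 1 and 2. It never requires recovery of the support or of a singular vector.

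### 3.2 The Minimax Separation for All Shapes

Define
$$\psi_{\rm stat}=K\sqrt{kl}+\min\{k\sqrt K,\ K\sqrt{ql}\}+\min\{k\sqrt l,\ l\sqrt q,\ \sqrt{pq}\}.$$

**Theorem 1.** *Under A1–A3,*
$$\frac{c\,\psi_{\rm stat}}{\log^2(K+2)}\le\tau^*\le Ch\,\psi_{\rm stat}.$$
*The lower bound holds even for known white Gaussian noise.*

For $K\ge1$, the first term of $\psi_{\rm stat}$ is the cost of testing rank on a known support. The third is the cost of testing $\Pi=0$. The middle term arises from the combination of an unknown support and a composite null, and it can dominate. For example, take $p=l$, $k=l^3$, $q=l^5$ and $K=\lfloor l/2\rfloor$. The outer terms are then of order $l^3$, while the middle term is of order $l^{7/2}$.

### 3.3 The Exact Rate for Square Matrices

**Theorem 2.** *Assume A1–A3, $q=p$, and $k=l\le p^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$. Then*
$$\tau^*\asymp\min\Big\{k^{3/2}\sqrt h+kh+\frac{Kk}{\log^2(K+2)},\ \ p+Kk\Big\}.$$

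For $k=p^\kappa$ with fixed $\kappa\in(2/3,1)$, the theorem gives four regimes.

| Null rank | Order of $\tau^*$ |
|---|---|
| $K\le p/k$ | $p$ |
| $p/k\le K\le\sqrt{kh}$ | $Kk$ |
| $\sqrt{kh}\le K\le\sqrt k\,h^{5/2}$ | $k^{3/2}\sqrt h$ |
| $\sqrt k\,h^{5/2}\le K\le k/2$ | $Kk/h^2$ |

On a known support, polynomial approximation saves a factor $\log^2K$ over fitting a rank-$K$ matrix (Lemma 2). The second row shows that this saving is lost entirely when the signal is too weak to locate. The rate $p$ of Cui et al. (2024) is the minimax rate exactly when $k^{3/2}\sqrt h\gtrsim p$ and $Kk\lesssim p$.

### 3.4 Polynomial-Time Tests

As in Brennan, Bresler and Huleihel (2018), algorithms may compute with real numbers and sample from standard distributions. Eigendecompositions count as polynomial time. The *advantage* of an algorithm is the difference between its rejection probabilities under two laws. We use the following conjectures, each for every fixed $\delta>0$ and along every sequence with $N\to\infty$.

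**A4 (planted clique).** If $1\le s\le N^{1/2-\delta}$, every randomized polynomial-time algorithm has vanishing advantage between $G(N,1/2)$ and the same graph with a uniformly placed clique of size $s$.

**A5 (bipartite planted clique).** Let $a,b\le N$, $1\le s\le N^{-\delta}\sqrt a$ and $1\le t\le N^{-\delta}\sqrt b$. Every randomized $\mathrm{poly}(N)$-time algorithm has vanishing advantage between an $a\times b$ matrix of fair bits and the same matrix with a uniformly placed $s\times t$ submatrix set to one.

Assumption A5 is a version, with polynomial slack, of the bipartite conjecture of Brennan and Bresler (2020). Define
$$\psi_{\rm poly}=K\sqrt{kl}+\min\{k\sqrt l,\ K\sqrt{ql}\}+\min\{kl,\ k\sqrt p,\ l\sqrt q,\ (K+1)\sqrt{pq}\}.$$

**Theorem 3.** *Assume A1–A3.*

*(i) A polynomial-time test has risk at most $\gamma$ whenever $\tau\ge Ch\,\psi_{\rm poly}$. Its type I error bound holds for every $\Pi$ of rank at most $K$, sparse or not.*

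*(ii) Assume A5 and fix $\delta>0$. Consider any sequence with $pq\to\infty$, $n\le(pq)^{O(1)}$ and $\tau\le(pq)^{-\delta}\psi_{\rm poly}$. Every randomized polynomial-time test has risk at least $1-o(1)$, even for known white Gaussian noise. If $q=p$ and $k=l$, then A4 may replace A5.*

In the square case,
$$\psi_{\rm stat}\asymp\min\{k^{3/2},p\}+Kk,\qquad \psi_{\rm poly}\asymp\min\{k^2,k\sqrt p,(K+1)p\}+Kk .$$
Thus, when $k\ge(K+1)\sqrt p$, each unit of null rank costs $k$ statistically but, under A4, essentially $p$ in polynomial time. In that range a feasible test gains no power of $p$ from sparsity. If $k=p^\kappa$ and $K=p^\beta$ with $0<\beta<\min(\kappa,1/2)$, the two rates differ by a power of $p$ for every $\kappa<1$.

## 4 Conclusion

We have determined how far a sparse mean matrix must be from rank $K$ for the difference to be detectable, both for arbitrary tests and, conditionally, in polynomial time. The results concern rates. The thresholds use a known noise bound and unoptimized constants, and we derive no limiting null distribution. The exact logarithms for general shapes, the range $K>l/2$ and adaptation to unknown sparsity remain open.

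## Appendix

### A.1 Upper Bounds in Theorem 1 and Theorem 3(i)

In Sections A.1 and A.3, "with high probability" means with probability at least $1-\gamma/10$.

After rescaling, $Y=M+E$ with $E=AZB$ and $\|A\|,\|B\|\le1$, where $Z$ has independent entries satisfying the bound in A1. These entries are centered and have variance at most one. Submatrices have the same form, with rectangular $A$ and $B$.

For fixed $W$ we have $\mathbb Ee^{\langle W,E\rangle}\le e^{\|W\|_F^2/2}$. Let $T$ be a linear map on matrices with norm at most one and rank at most $D$. Applying this inequality twice replaces $E$ and $E'$ by standard Gaussian matrices, and gives $\mathbb Ee^{t\langle E,TE'\rangle}\le(1-t^2)^{-D/2}$ for $|t|<1$. Hence each of
$$|\langle W,E\rangle|\le C\|W\|_F\sqrt x,\qquad|\langle E,TE'\rangle|\le C(\sqrt{Dx}+x)\tag{A.1}$$
holds with probability at least $1-2e^{-x}$.

**Lemma 1.** *Let $M\in\mathcal S(k',l')$ be $a\times b$. Put $\mathsf H=1+\log\binom a{k'}+\log\binom b{l'}$ and $\mathsf H_K=\mathsf H+Kl'$. The following hold with high probability.*

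*(a) If $\hat Q$ maximizes $\langle Y,QY'\rangle$ over the coordinate projections onto $k'\times l'$ submatrices, then $\|M-\hat QM\|_F^2\lesssim\sqrt{k'l'\mathsf H}+\mathsf H$.*

*(b) If $\operatorname{rank}M\le K$, $1\le K\le l'$, and $\hat Q$ maximizes over the family (3.1), then $\|M-\hat QM\|_F^2\lesssim\sqrt{k'K\mathsf H_K}+\mathsf H_K$.*

*Proof.* In both cases some member $Q_0$ of the family fixes $M$. With $R=M-\hat QM$,
$$0\ge\langle Y,(Q_0-\hat Q)Y'\rangle=\|R\|_F^2+\langle R,E+E'\rangle+\langle E,(Q_0-\hat Q)E'\rangle.\tag{A.2}$$
Part (a) follows from (A.1) and a union bound with $x=C\mathsf H$.

For (b), fix $I$ and a set $J$ of $l'$ indices containing the nonzero rows of $V$. The columns of $M-QM$ lie in the span of the columns of $M$ and $P_IM$. They vanish outside $J$ and the column support of $M$. So $M-QM$ lies in a space of dimension at most $4Kl'$ determined by $(I,J)$. A $1/2$-net of each unit sphere and a union bound give $|\langle R,E+E'\rangle|\lesssim\|R\|_F\sqrt{\mathsf H_K}$.

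Next consider $\langle E_{IJ},E'_{IJ}FG^\top\rangle$ for $l'\times K$ matrices with $\|F\|,\|G\|\le1$. It is bilinear in $(F,G)$. Its supremum is therefore at most twice its maximum over a $1/4$-net in operator norm, which needs at most $9^{Kl'}$ points per factor. The map $X\mapsto X_{IJ}FG^\top$ has norm at most one and rank at most $k'K$. By (A.1), $\sup_Q|\langle E,QE'\rangle|\lesssim\sqrt{k'K\mathsf H_K}+\mathsf H_K$. Insert both bounds in (A.2). ∎

Suppose that, with high probability, Step 1 discards energy at most $u$ from $M$, and that under $H_0$ Step 2 leaves $\|R\|_F^2\le v$. Here $R=M-\hat QM$ is computed in the window. By (A.1), with high probability,
$$\big|\hat T-\|R\|_F^2\big|\lesssim\|R\|_F+\sqrt{ab}.$$
Since $\hat QM$ has rank at most $K$, we have $\|R\|_F\ge d_K(M)-\sqrt u$. Under $H_1$, $d_K^2(M)\ge\tau/16$. So rejecting when $\hat T>C(v+\sqrt{ab})$ gives risk at most $\gamma$ once
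$$\tau\ge C'(u+v+\sqrt{ab}).\tag{A.3}$$

**Upper bound in Theorem 1.** Select a $k\times l$ or a $q\times l$ window by Lemma 1(a), or keep the whole matrix. These choices give, respectively,
$$u\lesssim k\sqrt{lh}+kh,\qquad u\lesssim l\sqrt{qh}+lh,\qquad u=0.\tag{A.4}$$
The best one has $u+\sqrt{ab}\lesssim h\min\{k\sqrt l,l\sqrt q,\sqrt{pq}\}$. If $K=0$, then $v=0$. Otherwise Lemma 1(b), with $(k',l')=(k,l)$ or $(a,l)$, gives respectively
$$v\lesssim K\sqrt{kl}+k\sqrt{Kh}+kh,\qquad v\lesssim hK\sqrt{ql}.\tag{A.5}$$
Choose the better one and apply (A.3). ∎

**Proof of Theorem 3(i).** In Step 2, transpose the window if $b>a$, and impose no sparsity. Then $V$ consists of the leading $K$ eigenvectors of $Y^\top Y'+Y'^\top Y$. Lemma 1(b) gives $v\lesssim K\sqrt{ab}$ for every mean of rank at most $K$, which yields the claim about the type I error.

Step 1 uses two screening rules. For both, note that if $k$ rows are kept and a nonzero row of $M$ is dropped, then a zero row is kept. The same holds for columns.

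- *Entry screening* keeps the $k$ rows and $l$ columns of $Y$ with the largest maximal absolute entry. Every dropped entry of $M$ is at most $2\max|E_{ij}|\lesssim\sqrt h$ in absolute value, so $u\lesssim klh$.
- *Energy screening* of an $a\times b$ matrix keeps the $k$ rows with the largest $\langle Y_{i\cdot},Y'_{i\cdot}\rangle$. By (A.1) with $x=Ch$, every dropped row of $M$ has energy at most $Ch\sqrt b$. So $u\lesssim hk\sqrt b$. For columns, $u\lesssim hl\sqrt a$.

The resulting bounds on $(u+v+\sqrt{ab})/h$ are as follows, up to constants.

| Step 1 | Bound |
|---|---|
| entry screening | $kl$ |
| energy screening of rows, then columns | $k\sqrt p+K\sqrt{kl}$ |
| energy screening of columns, then rows | $l\sqrt q+k\sqrt l+K\sqrt{kl}$ |
| energy screening of columns only | $l\sqrt q+K\sqrt{ql}$ |
| no screening | $(K+1)\sqrt{pq}$ |

Their minimum is at most $\psi_{\rm poly}$. ∎

### A.2 The Fejér Kernel

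For an integer $L\ge2$ and $x=\sin^2\phi$, let
$$\Phi_L(x)=\frac{\sin^2L\phi}{L^2\sin^2\phi}=\frac1{L^2}\sum_{i,j=1}^L\cos\big(2(i-j)\phi\big)=\frac{1-T_L(1-2x)}{2L^2x},$$
where $T_L$ is the Chebyshev polynomial. Then $\Phi_L(0)=1$, and on $[0,1]$
$$0\le\Phi_L(x)\le\min\{1,(L^2x)^{-1}\},\qquad1-\Phi_L(x)\ge\tfrac1{10}\min\{1,L^2x\}.\tag{A.6}$$
To see the last bound, take $\phi\in[0,\pi/2]$. If $L\phi\le\pi/2$, then
$$1-\Phi_L=\frac2{L^2}\sum_{i,j}\sin^2((i-j)\phi)\ge\frac{4(L^2-1)\phi^2}{3\pi^2}\ge\frac{L^2x}{\pi^2}.$$
Otherwise $L\sin\phi\ge\sqrt2$, so $\Phi_L\le1/2$.

Write $1-\Phi_L=\sum_{m\ge1}a_mx^m$. The coefficients of $T_L(1-2x)$ alternate in sign, so
$$\sum_m|a_m|3^m\le T_L(7)\le14^L.\tag{A.7}$$

For $\iota\in\{0,1\}$ and $y_j=\sin^2(\pi j/(4L))$, define
$$\nu_\iota=\frac12\sum_{0\le j<4L,\ j\equiv\iota\ (\mathrm{mod}\ 2)}\Phi_L(y_j)\,\delta_{y_j}.$$
For $m\le L$, the function $x^m\Phi_L(x)$ is a trigonometric polynomial in $2\phi$ of degree less than $2L$. Its average over any $2L$ equally spaced points thus equals its average over the circle. For $m=0$ this average is $1/L$. So $\nu_0$ and $\nu_1$ are probability measures. With $\Delta_m=\int x^m\,d(\nu_1-\nu_0)$, they satisfy
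$$\Delta_m=0\ \ (m\le L),\qquad|\Delta_m|\le1,\qquad\nu_0\{0\}=\tfrac12,\qquad\nu_1\big[\tfrac1{4L^2},1\big]=1.\tag{A.8}$$

### A.3 Upper Bound in Theorem 2

**Lemma 2.** *Let $Y,Y'$ be $k\times k$. There is a test that, with high probability, accepts if $\operatorname{rank}M\le K$ and rejects if $d_K^2(M)\ge C(K+1)k/\log^2(K+2)$.*

*Proof.* Let $\alpha>0$ be a small constant. For complex $|t|\le1$, put $z=\alpha(1-t)/k$ and
$$F(t)=\frac{\det(I+zYY'^\top)}{\det(I+zMM^\top)}.$$
This function is analytic because $\operatorname{Re}z\ge0$. Choose $w=\sqrt z$ with $|\arg w|\le\pi/4$, and set
$$\Omega=\begin{pmatrix}I&-wM\\wM^\top&I\end{pmatrix},\quad\tilde Z=\begin{pmatrix}0&-Z\\Z'^\top&0\end{pmatrix},\quad R=\operatorname{diag}(A^\top,B)\,\Omega^{-1}\operatorname{diag}(A,B^\top).$$
The matrix $\Omega$ is normal. Its eigenvalues $1\pm\mathrm iw\sigma_j(M)$ have modulus at least $1/\sqrt2$, so $\|R\|_F^2\le4k$. By the Schur complement and Cauchy–Binet formulas,
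$$F(t)=\det(I+w\tilde ZR)=\sum_{m\ge0}w^m\sum_{|I|=|J|=m}\det\tilde Z_{IJ}\,\det R_{JI}.$$
The entries of $\tilde Z$ are independent and centered. Its distinct minors are therefore orthogonal in $L^2$, and those of order $m$ have second moment at most $m!$. Also, $\sum_{I,J}|\det R_{JI}|^2$ is the $m$th elementary symmetric function of the $\sigma_j^2(R)$, which is at most $\|R\|_F^{2m}/m!$. Hence
$$\mathbb E|F(t)-1|^2\le\sum_{m\ge1}(8\alpha)^m.$$

For small $\alpha$, with high probability the average of $|F-1|^2$ over $|t|=1$ is at most $1/16$ and, by a net argument, $\|E\|\le C_1\sqrt k$. We work on this event. Parseval's identity gives $|F-1|\le1/3$, and so $|\log F|\le1/2$, on $|t|\le1/2$. Define $\hat s_m$ by
$$-\frac d{dt}\log\det(I+zYY'^\top)=\sum_{m\ge1}\hat s_mt^{m-1}.$$
The corresponding coefficients for $MM^\top$ are $\sum_jx_j^m$, where $x_j=\alpha\sigma_j^2(M)/(k+\alpha\sigma_j^2(M))$. Cauchy's estimate gives $|\hat s_m-\sum_jx_j^m|\le m2^{m-1}\le3^m$. By (A.7), the statistic $\hat S=\sum_ma_m\hat s_m$ is within $14^L$ of $S=\sum_j(1-\Phi_L(x_j))$.

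Take $L=2+\lfloor\frac16\log(K+1)\rfloor$, so that $14^L\lesssim(K+1)/L^2$. Reject if $\sigma_{K+1}(Y)>C_1\sqrt k$ or $\hat S>K+14^L$. Neither happens if $\operatorname{rank}M\le K$, since then $S\le K$.

Under the alternative, suppose that the first condition fails. Then $\sigma_{K+1}(M)\le2C_1\sqrt k$, so $\xi:=\sum_{j>K}x_j\gtrsim d_K^2(M)/k$. Let $\omega=\min\{L^2,1/x_{K+1}\}\ge1$. By (A.6), $\Phi_L(x_j)\le\omega/L^2$ for $j\le K$, and $1-\Phi_L(x_j)\ge\omega x_j/10$ for $j>K$. Thus
$$S-K\ge\omega(\xi/10-K/L^2)>2\cdot14^L$$
when $C$ is large, and the test rejects. ∎

The $k\times k$ window in (A.4), followed by Lemma 2, gives the first expression in Theorem 2. The full window with the first bound in (A.5) gives $p+Kk+k\sqrt{Kh}+kh\lesssim p+Kk$, because $kh\lesssim p$. ∎

### A.4 Lower Bounds: Padding and Detection

From now on $A=\sigma_0I$, $B=I$ and the noise is Gaussian. The sample is equivalent to $Y=M+Z$, where now $M=\sqrt n\,\Pi/\sigma_0$ and $Z$ is standard Gaussian. Indeed, it can be simulated from $Y$ as $\mathcal X_i=\sigma_0(Y/\sqrt n+Z_i-\bar Z)$, with fresh Gaussian matrices $Z_i$.

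Let $k_0,l_0,q_0,p_0$ be the halves of $k,l,q,p$, rounded up. Suppose that $M\in\mathcal S(k_0,l_0)$ has size at most $q_0\times p_0$, and let $K'\le K$. *Pad* $M$ to $M\oplus\sqrt\tau I_{K-K'}$, and fill out with zeros to size $q\times p$. By A3 the result lies in $\mathcal S(k,l)$. It satisfies $H_0$ if $\operatorname{rank}M\le K'$. It satisfies $H_1$ if $d_{K'}^2(M)\ge\tau$, because a best rank-$K$ approximation either omits an added singular value or retains at most $K'$ singular values of $M$.

Put $\eta=(1-\gamma)/4$. To prove $\tau^*\ge\tau$, it suffices to find two priors that meet these respective conditions with probability at least $1-\eta$, and whose data laws are within $\eta$ in total variation.

A *transversal* of $s$ groups of $N$ indices picks one index from each group, uniformly and independently. Two independent transversals overlap in $\mathrm{Bin}(s,1/N)$ indices.

For bounded $p$, the lower bound in Theorem 2 follows from that in Theorem 1. In the setting of Theorem 2 we therefore assume that $p$ is large.

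**Lemma 3.** *We have $\tau^*\gtrsim\min\{k\sqrt l,l\sqrt q,\sqrt{pq}\}$. In the setting of Theorem 2, $\tau^*\gtrsim\min\{k^{3/2}\sqrt h+kh,\ p\}$.*

*Proof.* This is the usual second moment argument (Butucea and Ingster, 2013). Take $K'=0$, $N_1=\lfloor q_0/k_0\rfloor$ and $N_2=\lfloor p_0/l_0\rfloor$. Compare $M=0$ with a matrix that has independent random signs times $\mu$ on the product of two transversals, of sizes $k_0$ and $l_0$. Then
$$1+\chi^2=\mathbb Ee^{\beta U_1U_2},\qquad\beta=\log\cosh\mu^2,$$
where $U_1\sim\mathrm{Bin}(k_0,1/N_1)$ and $U_2\sim\mathrm{Bin}(l_0,1/N_2)$ are independent. Also $\|M\|_F^2\ge k_0l_0\max\{\beta,\sqrt\beta\}$.

Choose $\beta=c\min\{1/l_0,\ N_1/k_0,\ N_1N_2/(k_0l_0)\}$. Using $e^x-1\le2x$ on $[0,1]$ twice gives
$$1+\chi^2\le\exp\big(4\beta k_0l_0/(N_1N_2)\big)\le e^{4c}.$$
A small $c$ proves the first claim.

For the second, put $s=k_0$ and $N=N_1\ge\max\{p^{\epsilon/2},e^3\}$. Let $\beta_0=\frac13\min\{s^{-1}\log N,\ N^2/s^2\}$. For $u\le e^3s/N$ we have $\beta_0u^2\le e^6$. For $e^3s/N<u\le s$, put $y=Nu/(es)\ge e^2$. Then $\mathbb P(U_1=u)\le y^{-u}$. Since $u^{-1}\log y$ decreases in $u$, it is at least $s^{-1}\log(N/e)\ge2\beta_0$. So $e^{\beta_0u^2}\mathbb P(U_1=u)\le e^{-u}$, and $\mathbb Ee^{\beta_0U_1^2}\le C_2$ for an absolute constant $C_2$.

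With $\beta=c\beta_0$, the inequality $U_1U_2\le(U_1^2+U_2^2)/2$ and Jensen's inequality give $1+\chi^2\le C_2^{\,c}$. Again take $c$ small. ∎

### A.5 Lower Bounds: Many Spikes on a Hidden Support

**Lemma 4.** *Let data have a positive density $\Lambda_\vartheta$ with respect to a probability measure $\mathbb Q$, where $\vartheta$ is drawn from a prior. Let $\mathbb E$ refer to two conditionally independent posterior draws $\vartheta,\vartheta'$, averaged over the data. Let $\mathbb E_\otimes$ refer to two independent prior draws. For $F\ge0$ and $0\le t\le1/2$,*
$$\mathbb EF(\vartheta,\vartheta')^t\le\Big(\mathbb E_\otimes\big[F(\vartheta,\vartheta')\,\mathbb E_{\mathbb Q}\Lambda_\vartheta\Lambda_{\vartheta'}\big]\Big)^t.$$

*Proof.* Let $\bar\Lambda$ be the marginal density, and let $\Psi=\mathbb E_\otimes[F\Lambda_\vartheta\Lambda_{\vartheta'}]$. By conditional Jensen, the left side is at most $\mathbb E_{\mathbb Q}[\bar\Lambda^{1-2t}\Psi^t]$. By Hölder's inequality, this is at most $(\mathbb E_{\mathbb Q}\Psi)^t$. ∎

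We also use a standard Gaussian integral. Let $\Theta,\Theta'$ be positive semidefinite with norms at most $1/5$. The densities of $N(0,I+\Theta)$ and $N(0,I+\Theta')$ with respect to $N(0,I)$ have inner product
$$\mathcal J=\det(I-\Theta\Theta')^{-1/2},\qquad1\le\mathcal J\le e^{\operatorname{tr}\Theta\Theta'}.\tag{A.9}$$

**The priors.** Let $s\le k_0$, $sN\le q_0$, $2d\le l_0$ and $0<\theta\le1/5$. Let $r\le\min\{K,d,s/4\}$ be a multiple of four. For $\iota\in\{0,1\}$, consider the $sN\times2d$ matrix
$$M=\sum_{j=1}^r\sqrt{\theta x_j}\,g_jv_j^\top .$$
Here the $x_j$ are i.i.d. from $\nu_\iota$, and $(v_j)$ is a uniform orthonormal frame. The $g_j$ are independent standard Gaussian vectors on a common transversal $S$, and vanish elsewhere. Let $\mathbb P_\iota$ be the law of $M+Z$, and take $K'=3r/4$.

For $\iota=0$, (A.8) gives $\operatorname{rank}M\le K'$ with probability at least $1-e^{-r/8}$. For $\iota=1$, we use that the least singular value of an $s\times r$ standard Gaussian matrix is at least $\sqrt s-\sqrt r-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). With $x=\sqrt s/4$, this gives
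$$d_{K'}^2(M)\ge\frac{r\theta s}{256L^2}\quad\text{with probability at least }1-e^{-s/32}.\tag{A.10}$$

**An auxiliary experiment.** Fix $r-1$ numbers in $[0,\theta]$. Let $\Theta$ be a uniformly rotated symmetric $d\times d$ matrix with these eigenvalues and all others zero. Given $(S,\Theta)$, let $W$ have independent rows, distributed as $N(0,I_d+\Theta)$ on $S$ and as $N(0,I_d)$ elsewhere. Let $U=|S\cap S'|$ for two posterior draws of $S$ given $W$. Independently, let $\zeta$ be the inner product of two independent uniform unit vectors in $\mathbb R^d$.

**Lemma 5.** *With the supremum taken over the $r-1$ eigenvalues,*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le r\sup\mathcal D^{1/2},\qquad\mathcal D=\sum_{m>L}\theta^{2m}\,\mathbb E\Big[\frac{(U/2)_m}{m!}\zeta^{2m}\Big].$$

*Proof.* Change the laws of $x_1,\dots,x_r$ from $\nu_0$ to $\nu_1$ one at a time. At step $j$, condition on all $x_i$ with $i\ne j$. Let
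$$W_0=\sqrt{\theta x_j}\,g_jv^\top+Z_0,\qquad W=\sum_{i\ne j}\sqrt{\theta x_i}\,g_iw_i^\top+Z_1.$$
Here $v$ is a uniform unit vector in $\mathbb R^d$, and $(w_i)$ is an independent uniform orthonormal frame in $\mathbb R^d$. The observation has the law of $[W_0,W]\,O$, where $O$ is an independent Haar orthogonal matrix of order $2d$. So it suffices to compare the two laws of $(W_0,W)$.

The matrix $W$ follows the auxiliary experiment under both laws, and it is independent of $W_0$ given $S$. Consider the two conditional densities of $W_0$ given $W$, with respect to pure noise. By (A.9), their squared $L^2$ distance is
$$\iint\mathbb E\big[(1-\theta^2xx'\zeta^2)^{-U/2}\mid W\big]\,d(\nu_1-\nu_0)(x)\,d(\nu_1-\nu_0)(x').$$
Expanding in powers of $xx'$ and using (A.8), the expectation of this quantity is at most $\mathcal D$. By Cauchy–Schwarz, each step costs at most $\mathcal D^{1/2}$ in total variation. ∎

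**Lower bound in Theorem 1.** We claim that if $N=1$ or $r\theta^2\le1$, then
$$\mathbb Ee^{tU}\le e^{7ts/N},\qquad0\le t\le\tfrac12.$$
For $N=1$ we have $U=s$. Otherwise apply Lemma 4 with $\vartheta=(S,\Theta)$ and $F=e^U$. The inner product of the densities is $\mathcal J^U\le e^U$, since $\operatorname{tr}\Theta\Theta'\le r\theta^2$. Finally, $\mathbb E_\otimes e^{2U}\le e^{7s/N}$. This proves the claim.

If in addition $112\,\theta^2s\le Nd$, then
$$\mathcal D\le4^{-L}\mathbb E(1-4\theta^2\zeta^2)^{-U/2}\le4^{-L}\mathbb Ee^{4\theta^2\zeta^2U}\le4^{-L}\mathbb Ee^{d\zeta^2/4}\le\sqrt2\cdot4^{-L}.$$
The last step holds because the even moments of $\sqrt d\,\zeta$ are at most those of $N(0,1)$. With $L=\lceil2\log_2r\rceil$, Lemma 5 gives $\mathrm{TV}\le2/r$.

Let $K$ exceed a large constant. Take $s=k_0$, $d=\lfloor l_0/2\rfloor$ and $r=4\lfloor K/16\rfloor$, and apply (A.10) twice.

- With $N=1$ and $\theta^2=d/(112s)$, we get $\tau^*\gtrsim K\sqrt{kl}/\log^2K$.
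- With $N=\lfloor q_0/k_0\rfloor$ and $\theta^2=\min\{1/r,\ Nd/(112s)\}$, we get $\tau^*\gtrsim\min\{k\sqrt K,K\sqrt{ql}\}/\log^2K$.

Lemma 3 supplies the third term of $\psi_{\rm stat}$. For bounded $K$, that term dominates the other two up to a constant. ∎

**Lower bound in Theorem 2.** It remains to prove
$$\tau^*\gtrsim k\min\{K,\sqrt{kh}\}.\tag{A.11}$$
Indeed, put $u_*=k^{3/2}\sqrt h+kh$. The rate in Theorem 2 is at most
$$\frac{Kk}{\log^2(K+2)}+\min\{u_*,p\}+kh+k\min\{K,\sqrt{kh}\}.$$
Theorem 1 covers the first term. Lemma 3 covers the next two, since $kh\lesssim\min\{u_*,p\}$. Lemma 3 also gives (A.11) when $\min\{K,\sqrt{kh}\}$ is bounded, so assume that this minimum is large.

Take $s=d=\lfloor k_0/2\rfloor$, $N=\lfloor p_0/d\rfloor\ge p^{\epsilon/2}$, $\theta=1/5$, and the *constant* $L=\lceil32/\epsilon\rceil$. Let $r$ be the largest multiple of four not exceeding $\min\{K,d/4,\sqrt{d\log N}\}$. Then $r\asymp\min\{K,\sqrt{kh}\}$ is large, and $d\ge2L$. Since $U\le d$ and $\mathbb E\zeta^{2m}=(1/2)_m/(d/2)_m$,
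$$\mathcal D\le\sum_{m>L}\theta^{2m}\,\mathbb E\prod_{i=0}^{m-1}\frac{U+2i}{d+2i}\le\mathbb E\Big(\frac{U+2L}d\Big)^L.\tag{A.12}$$
We claim that, for every set $\mathcal G$ of $m\le d/2$ groups,
$$\mathbb P(S\text{ and }S'\text{ agree on }\mathcal G)\le N^{-m/4}.\tag{A.13}$$

We may regard $S$ as the true transversal and $S'$ as a randomized guess based on $W$. Condition on $\xi$, which consists of $S$ and the rows of $W$ outside the groups in $\mathcal G$. The restriction of $S$ to $\mathcal G$ is then uniform over $N^m$ values, and is independent of $\Theta$.

Given that this restriction equals $a$, let $\Lambda_a$ be the density of the remaining rows with respect to the pure noise law $\mathbb Q$. By (A.9),
$$\mathbb E_{\mathbb Q}\Lambda_a^2=\mathbb E[\mathcal J^m\mid\xi]=:\mathcal V,$$
where $\Theta,\Theta'$ are two posterior draws given $d-m$ independent $N(0,I+\Theta)$ rows. If the guess equals $a$ with probability $\varphi_a$, its conditional success probability is
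$$N^{-m}\sum_a\mathbb E_{\mathbb Q}[\Lambda_a\varphi_a]\le N^{-m}\sum_a(\mathcal V\,\mathbb E_{\mathbb Q}\varphi_a)^{1/2}\le(\mathcal VN^{-m})^{1/2}.$$
Lemma 4 with $F=\mathcal J^d$ and $t=m/d$ gives $\mathbb E\mathcal V\le(\mathbb E_\otimes\mathcal J^{2d})^{m/d}$.

To bound this, write a standard Gaussian $d\times d$ matrix in polar form, $G=O|G|$. Then $O$ is Haar distributed, and $\mathbb E[G\mid O]=\alpha_dO$ with $\alpha_d=d^{-1}\mathbb E\operatorname{tr}|G|$. Since $\mathbb E\operatorname{tr}|G|^2=d^2$ and $\mathbb E\operatorname{tr}|G|^4=d^2(2d+1)\le3d^3$, Hölder's inequality gives $\alpha_d^2\ge d/3$. Let $\lambda_i\le1/5$ be the eigenvalues of $\Theta$. By (A.9) and Jensen's inequality,
$$\mathbb E_\otimes\mathcal J^{2d}\le\mathbb Ee^{2d\sum\lambda_i\lambda_jO_{ij}^2}\le\mathbb Ee^{6\sum\lambda_i\lambda_jG_{ij}^2}=\prod_{i,j}(1-12\lambda_i\lambda_j)^{-1/2}\le e^{12r^2/25}\le N^{d/2}.$$
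Thus $\mathbb E\mathcal V\le N^{m/2}$, which proves (A.13).

Consequently $\mathbb E\binom Um\le\binom dmN^{-m/4}$ for $m\le L$, and so $\mathbb E(U+2L)^L\lesssim(1+dN^{-1/4})^L$. By (A.12) and Lemma 5,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\lesssim r\,(d^{-1}+N^{-1/4})^{L/2}\lesssim1/r,$$
because $d\ge r$ and $N\ge r^{\epsilon/2}$. As $L$ is constant, (A.10) gives (A.11). ∎

### A.6 Proof of Theorem 3(ii)

In this section $N=pq$ is large, $\mu^2=1/(16\log N)$ and $L=\lceil5\log N\rceil$. Matrices are $a\times b$ with $ab\le N$. A *pattern* $\Gamma$ is the indicator matrix of an $s\times t$ submatrix.

**From bits to Gaussians.** We use the device of Ma and Wu (2015) and Brennan et al. (2018). Let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each bit 1 by a draw from $\varphi_\mu$. Replace each bit 0 by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. Rejection sampling from $\varphi_0$ produces the latter with probability at least $1/2$ per round, and we stop after $N$ rounds.

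We have
$$\int(\varphi_\mu-2\varphi_0)_+\le\mathbb P\big(N(0,1)>\mu^{-1}\log2-\mu/2\big)=O(N^{-3}).$$
Hence, up to $o(1)$ in total variation, fair bits become $Z$, and bits with a planted pattern $\Gamma$ become $\mu\Gamma+Z$.

**The priors.** For $r\le N$, let $\mathbb P_\iota$ be the law of $M+Z$, where
$$M=\frac\mu4\sum_{j=1}^r\varepsilon_j\sqrt{x_j}\,\Gamma_j.\tag{A.14}$$
The $\varepsilon_j$ are random signs, $x_j\sim\nu_\iota$, and the $\Gamma_j$ are uniform patterns. All are independent.

**Lemma 6.** *Suppose that a polynomial-time test satisfies $\mathbb P_1(\text{reject})-\mathbb P_0(\text{reject})\ge\alpha$ for a constant $\alpha>0$. Then there is a polynomial-time algorithm that fires with probability at most $N^{-6}$ on $Z$, and with probability $1-o(1)$ on $\mu\Gamma+Z$, uniformly over patterns $\Gamma$.*

*Proof.* **Isolating one spike.** Given a matrix $Y$, permute its rows and columns uniformly and multiply it by a random sign. Choose $j$ uniformly from $\{1,\dots,r\}$. Add the terms $i\ne j$ of (A.14), with $x_i\sim\nu_1$ for $i<j$ and $x_i\sim\nu_0$ for $i>j$. Run the test, and let $f(Y)$ be the probability that it rejects. Then $f$ is even and $0\le f\le1$. By telescoping, for every pattern $\Gamma$,
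$$\int\mathbb Ef\big(\tfrac\mu4\sqrt x\,\Gamma+Z\big)\,d(\nu_1-\nu_0)(x)\ge\frac\alpha r\ge4\kappa,\qquad\kappa:=\frac\alpha{4N}.$$

**Suppressing false alarms.** Let $\mathcal T_\rho f(Y)=\mathbb Ef(\rho Y+\sqrt{1-\rho^2}\,Z')$, where $Z'$ is standard Gaussian. Put
$$g=\int\mathcal T_{\sqrt x/2}f\ d(\nu_1-\nu_0)(x).$$
Then $|g|\le1$ and $\mathbb Eg(\mu\Gamma/2+Z)\ge4\kappa$. So $g(\mu\Gamma/2+Z)\ge3\kappa$ with probability at least $\kappa$.

Since $f$ is even, its Hermite expansion $f=\sum_mf_{2m}$ has only even degrees. Therefore $g=\sum_m4^{-m}\Delta_mf_{2m}$, and (A.8) gives
$$\mathbb Eg(Z)^2\le16^{-L}\le N^{-13}.$$

Two calls to the test give an unbiased estimate of $g(Y)$ with values in $[-1,1]$. A *trial* averages $N^3$ independent such estimates and fires if the average is at least $2\kappa$. By Hoeffding's inequality, the average errs by more than $\kappa$ with probability at most $2e^{-\alpha^2N/32}$. The firing probability $\chi(Y)$ of a trial thus satisfies
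$$\mathbb E\chi(Z)\le N^{-10},\qquad\mathbb E\chi(\mu\Gamma/2+Z)\ge\kappa/2.$$

**Amplification.** On input $Y$, run $N^4$ trials on the matrices $Y/2+(\sqrt3/2)Z^{(i)}$, with fresh Gaussian $Z^{(i)}$. Fire if any trial fires. For $Y=Z$, this has probability at most $N^{-6}$.

For $Y=\mu\Gamma+Z$, the trials are independent given $Z$. Each fires with probability $\mathcal T_{1/2}\tilde\chi(Z)$, where $\tilde\chi=\chi(\mu\Gamma/2+\cdot)$. Borell's (1982) reverse hypercontractive inequality states that, under the standard Gaussian measure, $\|\mathcal T_\rho u\|_{\beta'}\ge\|u\|_\beta$ whenever $u\ge0$, $\beta'<\beta<1$ and $0\le\rho\le\sqrt{(1-\beta)/(1-\beta')}$. With $\beta=1/2$, $\beta'=-1$ and $\rho=1/2$, it gives
$$\mathbb E\big[1/\mathcal T_{1/2}\tilde\chi(Z)\big]\le\big(\mathbb E\sqrt{\tilde\chi(Z)}\big)^{-2}\le4/\kappa^2.$$
So $\mathcal T_{1/2}\tilde\chi(Z)\ge\kappa^2/(4N)=\alpha^2/(64N^3)$ with probability at least $1-1/N$. On that event, some trial fires with probability $1-o(1)$. ∎

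**Lemma 7.** *Let $r\to\infty$ through multiples of four, with $r=o(\min\{a,b\})$, $s^2\le a$ and $t^2\le b$. With probability tending to one, the matrix (A.14) has rank at most $3r/4$ if $\iota=0$, and satisfies $d_{3r/4}^2(M)\gtrsim r\mu^2st/L^2$ if $\iota=1$.*

*Proof.* The first claim follows from $\nu_0\{0\}=1/2$. For the second, write
$$M=\tfrac\mu4\sqrt{st}\,F\operatorname{diag}(\varepsilon_j\sqrt{x_j})\,G^\top,$$
where the columns of $F$ and $G$ are indicator vectors scaled to unit length. The overlap of two independent uniform $s$-subsets has second moment at most $s^2/a+s^4/a^2\le2s^2/a$. So $\mathbb E\|F^\top F-I\|_F^2\le2r^2/a=o(r)$.

Hence, with probability tending to one, a perturbation of rank $o(r)$ makes all $r$ singular values of $F$ at least $1/2$. The same holds for $G$. Since $\sqrt{x_j}\ge1/(2L)$, at least $r-o(r)$ singular values of $M$ are at least $\mu\sqrt{st}/(32L)$. ∎

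**The reduction.** Suppose that a polynomial-time test has risk at most $1-2\alpha$ along a subsequence, for some $\alpha\in(0,1/2)$. By monotonicity we may take $\tau=N^{-\delta}\psi_{\rm poly}$.

Comparing terms, and using $K+1\le l$, gives $\psi_{\rm poly}\le l\,\psi_{\rm stat}$. Theorem 1 with $\gamma=1-2\alpha$ then forces $l\ge N^{\delta/2}$ for large $N$. It also shows that the first term of $\psi_{\rm poly}$ is not the largest.

Put $\lambda=N^{\delta/20}$ and $a=q_0$. Take $b=p_0$ if the third term of $\psi_{\rm poly}$ is the largest, and $b=l_0$ otherwise. Set
$$s=\big\lfloor\min\{k_0,\sqrt a\}/\lambda\big\rfloor,\qquad t=\big\lfloor\min\{l_0,\sqrt b\}/\lambda\big\rfloor .$$
Both tend to infinity, and A5 applies to $(a,b,s,t)$. In the two respective cases, let
$$r_*=\min\{K+1,\ k_0/s,\ l_0/t\},\qquad r_*=\min\{K+1,\ k_0/s\}.$$
In either case, any linear combination of at most $r_*$ patterns lies in $\mathcal S(k_0,l_0)$. Substituting $s$ and $t$ gives, respectively,
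$$\lambda^2r_*st\gtrsim\min\{kl,k\sqrt p,l\sqrt q,(K+1)\sqrt{pq}\},\qquad\lambda^2r_*st\gtrsim\min\{k\sqrt l,K\sqrt{ql}\}.$$
Thus $\tau\lesssim\lambda^{-18}r_*st$.

If $r_*\le\lambda^2$, then $\mu^2st\ge\tau$. After padding with $K'=0$, the test distinguishes $Z$ from $\mu\Gamma+Z$ with advantage at least $2\alpha$. This contradicts A5.

If $r_*>\lambda^2$, take $r=4\lfloor r_*/\lambda\rfloor$ and $K'=3r/4\le K$. Since $r_*\le l\le2\min\{a,b\}$, Lemma 7 applies, and $r\mu^2st/(L^2\tau)\to\infty$. After padding, the test has advantage at least $2\alpha-o(1)$ between $\mathbb P_0$ and $\mathbb P_1$. Lemma 6 now contradicts A5.

**The square case.** If $q=p$ and $k=l$, the second term of $\psi_{\rm poly}$ is at most the third. So $a=b$ and $s=t$. Take a graph on $2a$ vertices with a possible planted clique of size $3s$, to which A4 applies. Convert the off-diagonal $a\times a$ block of its adjacency matrix to Gaussians. If the clique is present, then with probability tending to one the planted submatrix has both sides between $s$ and $2s\le k_0$.

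When $r_*\le\lambda^2$, the argument above is unchanged. Otherwise, for each $(i,j)\in\{1,\dots,a\}^2$, replace the rows after $i$ and the columns after $j$ by fresh noise, and run the algorithm of Lemma 6. Declare a clique if any run fires. The false alarm probability is at most $a^2N^{-6}+o(1)$. If the clique is present, then with probability tending to one some $(i,j)$ leaves a pattern of size exactly $s\times s$, and that run fires with probability $1-o(1)$. This contradicts A4. ∎
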